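\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{One Hidden Bit, Two Visible Coordinates:\\
The Limits of Model Privacy via Designed Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ModShift protects a federated model by shifting every update along a fixed direction, which makes the eavesdropper's Fisher Information Matrix singular in each round. We ask what remains hidden over a whole training run when the loss is an unknown analytic function. For gradient descent, and for FedAvg on least squares, the noiseless signals of a nondegenerate run and its initial point determine the model up to a reflection. At most one bit is therefore hidden. Our main result shows that this rigidity survives even if $d-2$ of the $d$ directions are shifted. For a generic analytic loss in any dimension, two visible coordinates of a single run determine the trajectory and the rescaled loss, up to one isometry of the hidden subspace. With one visible coordinate, the corresponding local statement fails for every nondegenerate run.
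\end{abstract}

\section{Introduction}
An eavesdropper (Eve) who hears every uplink of a federated learning system can add up the updates and obtain the same model as the server (Bob). ModShift \cite{modshift} defeats this attack at the cost of one secret scalar per agent and round. Each update is shifted along $\one=[1,\dots,1]^\top$ so that Eve's Fisher Information Matrix (FIM) for that update is singular. However, the updates are not free parameters, since one loss function generates them all. We ask how much of the hidden component this fact alone gives away, and how many directions must be shifted before it stops helping Eve.

Model protection against eavesdroppers is also studied in \cite{maity}. MaxModShift \cite{maxmodshift} allows any fixed shift direction and optimizes the size of the shift. Block ModShift \cite{block} uses time-varying shifts to counter temporal correlation and is tested against Kalman smoothing. On the side of the attacker, Farokhi \emph{et al.} \cite{farokhi} recover a quadratic objective from fully observed gradient iterates, and mention partial eavesdropping as future work. Vu, Lokhov and Vuffray \cite{vu} learn partially observed symmetric linear systems, for which a rotation of the hidden coordinates cannot be detected. Their systems are driven by isotropic noise. An analytic mechanical potential on a surface can be recovered from one fully observed orbit \cite{rudnev}, and the realization theory of gradient systems uses the responses to inputs \cite{cortes}. Takens' theorem \cite{takens} needs only one observable, but reconstructs the state up to an unknown diffeomorphism, which does not reveal the weights. In our problem the loss has no parametric form, there is a single unforced run, and the {\bf Euclidean} coordinates are to be recovered.

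Our approach starts from the expansion of a convergent orbit in decaying exponentials (see \emph{e.g.} \cite{mezic}) and exploits the symmetry of the Hessian. The passage from equal observations to an inclusion of tangent spaces is borrowed from Connelly's work on generic global rigidity \cite{connelly}. We then analyze these tangent spaces in a ring of differential and dilation operators.

This paper makes the following contributions.
\begin{enumerate}
\item Under an explicit rank condition, shifts in up to $d/3$ directions hide only one isometry of the shifted subspace (Theorem~\ref{few}). The Mean and Comp schemes of \cite{modshift} hide exactly one bit of the model, and the Max scheme can reveal that bit as well.
\item For generic analytic losses, the same holds for shifts in up to $d-2$ directions (Theorem~\ref{main}). This is the main result.
\item Two visible coordinates cannot be reduced to one (Theorem~\ref{one}).
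\item For least squares, we give a closed-form attack on ModShift that uses $d+2$ rounds. We also show that, apart from the isometry, Eve has no error floor as the channel noise vanishes.
\end{enumerate}

\section{System Model}
As in \cite{modshift}, agent $k\in\{1,\dots,K\}$ holds $m_k$ of the $m$ samples and has local loss $F_k$ on $\R^d$. The global loss is $F=\sum_k\frac{m_k}{m}F_k$. In round $n$ of FedAvg \cite{mcmahan}, each agent takes $R$ gradient steps of size $\eta$ from $w(n)$ and obtains a displacement $\delta_k(n)$. Bob computes
\begin{equation}
w(n+1)=w(n)+\sum_{k=1}^K\frac{m_k}{m}\delta_k(n)=:T(w(n)).
\end{equation}
Before transmission, each $\delta_k(n)$ is shifted by a vector in a public subspace $H$ of dimension $r\ge1$. Bob removes the shifts using the secret channel. The rule that selects the shifts is arbitrary. In \cite{modshift,maxmodshift}, $r=1$.

Let $q=d-r$, and let $P$ be a $q\times d$ matrix with orthonormal rows and kernel $H$. Channels are noiseless until Section~\ref{noise}. By applying $P$ to her signals and averaging, Eve obtains the \emph{visible updates}
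\begin{equation}
y(n)=P\big(w(n+1)-w(n)\big)\in\R^q .
\end{equation}
She need not know $\eta$, $R$ or the form of the losses. A \emph{run} is a map $T$ together with an orbit $w(n)$, which may start at any round. We call it \emph{regular} if it satisfies the following three assumptions.

\textbf{Assumption 1.} The orbit converges to a point $w^*$, near which $T=\nabla\psi$ for a real analytic function $\psi$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $M=\nabla^2\psi(w^*)$ lie in $(0,1)$.

The gradient form holds for every analytic loss when $R=1$, with $\psi=\frac12\|w\|^2-\eta F$. It also holds for least squares with any $R$, where $T$ is affine with symmetric linear part $M=\sum_k\frac{m_k}{m}(I-\eta\nabla^2F_k)^R$.

\textbf{Assumption 2.} The numbers $\log\lambda_i$ are linearly independent over $\mathbb Q$, and no eigenvector of $M$ lies in $H$.

For $q\geq1$, this excludes a null set of matrices $M$. Write $\Lambda=\diag(\lambda_i)$ and $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$. Poincar\'e's theorem \cite{arnold} states that an analytic map is analytically conjugate to its linear part near a fixed point if $0<|\lambda_i|<1$ and $\lambda^\alpha\ne\lambda_i$ for all $i$ and $|\alpha|\ge2$. Thus, for each invertible $U$ with $MU=U\Lambda$, the unique power series $\Phi(z)=Uz+\cdots$ satisfying
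\begin{equation}\label{conj}
T(w^*+\Phi(z))=w^*+\Phi(\Lambda z)
\end{equation}
converges near $0$. Hence there is a vector $\zeta$ such that $w(n)=w^*+\Phi(\Lambda^n\zeta)$ for all large $n$.

\textbf{Assumption 3.} No entry of $\zeta$ is zero.

We rescale the columns of $U$ so that $\zeta=\one$. Objects belonging to a second run carry a tilde. Two runs are \emph{equivalent} if there is an isometry
\begin{equation}\label{iso}
\iota(w)=\tilde w^*+W(w-w^*),\qquad W^\top W=I,\quad PW=P,
\end{equation}
such that $\tilde T\circ\iota=\iota\circ T$ near $w^*$ and $\tilde w(n)=\iota(w(n))$ for large $n$. Such a $W$ acts only on $H$. A regular run is \emph{exposed} if it is equivalent to every regular run in $\R^d$ that has the same visible updates in infinitely many rounds.

To pass from this local notion to the model, call a run \emph{global} if it starts in round $0$ and $T=\nabla\psi$ on all of $\R^d$, with $\psi$ analytic and $\nabla^2\psi\succ0$. In the two cases above, it suffices that $\eta\nabla^2F_k\prec I$ everywhere. Then $T$ is an injective local diffeomorphism, so Assumption 3 holds for almost every initial point in the basin of $w^*$. If two global runs are equivalent, analytic continuation gives $\tilde T\circ\iota=\iota\circ T$ everywhere, and injectivity gives $\tilde w(n)=\iota(w(n))$ for all $n\geq0$. In particular,
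\begin{equation}\label{model}
\tilde w^*-\tilde w(0)=W\big(w^*-w(0)\big).
\end{equation}
When $R=1$, the function $\eta F$ is also determined, up to $\iota$ and an additive constant. The ambiguity (\ref{iso}) is unavoidable, because replacing each $F_k$ by $F_k\circ\iota^{-1}$ and $w(0)$ by $\iota(w(0))$ leaves every $P\delta_k(n)$ unchanged. Whenever we speak of recovering the model itself, we take $w(0)$ to be public, as it is in the simulations of \cite{modshift,maxmodshift}.

\section{What Eve Observes}
Let $X=P\Phi$ and $V=PU$. The matrix $V$ has rank $q$ and, by Assumption 2, no zero column.

\begin{lemma}\label{series}
If two regular runs have the same visible updates in infinitely many rounds, then $\tilde\Lambda=\Lambda$ and $\tilde X=X$.
\end{lemma}
\begin{proof}
Write $X=\sum_{\alpha\ne0}X_\alpha z^\alpha$. For large $n$ we have the absolutely convergent series
\[
y(n)=\sum_{\alpha\neq0}(\lambda^\alpha-1)X_\alpha\,(\lambda^\alpha)^n .
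\]
The rates $\lambda^\alpha$ are distinct and accumulate only at $0$. Subtract the series of the two runs. If some rate has a nonzero coefficient, let $\mu$ be the largest such rate. Dividing by $\mu^n$ and letting $n\to\infty$ through the common rounds gives a contradiction. The two series therefore have the same coefficients and the same set $\Sigma$ of rates with nonzero coefficient.

Since $V$ has no zero column, every $\lambda_i$ lies in $\Sigma$. By Assumption 2, the $\lambda_i$ are exactly the elements of $\Sigma$ that are not products of two or more elements of $\Sigma$. Hence $\tilde\Lambda=\Lambda$, and then $\tilde X_\alpha=X_\alpha$.
\end{proof}

Define the dilation $(Sf)(z)=f(\Lambda z)$, acting entrywise on vectors and matrices. Let $J=D\Phi$ be the Jacobian and $A=\nabla^2\psi(w^*+\Phi)$. Differentiating (\ref{conj}) gives $AJ=D(S\Phi)=(SJ)\Lambda$. Consequently the matrix function
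\begin{equation}\label{G}
G:=J^\top(SJ)\Lambda=J^\top AJ
\end{equation}
is symmetric and positive definite near $0$. It contains all that Eve is missing.

\begin{lemma}\label{rigid}
Two regular runs with the same $\Lambda$, $X$ and $G$ are equivalent.
\end{lemma}
\begin{proof}
Let $W(z)=\tilde J(z)J(z)^{-1}$. From $\tilde G=G$ we get $W^\top(SW)=I$, and hence $S^2W=W$. Thus $W(z)=W(\Lambda^{2n}z)\to W(0)$, so $W$ is a constant orthogonal matrix and $\tilde\Phi=W\Phi$. Finally, $P\tilde J=DX=PJ$ gives $PW=P$. Equation (\ref{conj}) now shows that (\ref{iso}) is an equivalence.
\end{proof}

\section{Shifts in Few Directions}
When $3r\le d$, a condition on $M$ alone is sufficient.

\begin{theorem}\label{few}
A regular run with $\dim(H+MH+M^2H)=3r$ is exposed.
\end{theorem}
\begin{proof}
By Lemma~\ref{series}, consider a second run with the same $\Lambda$ and $X$. Let the rows of $Q$ be an orthonormal basis of $H$, and put $B_i=D(S^iQ\Phi)$. Then $B_{i+1}=(SB_i)\Lambda$ and $B_i(0)=QM^iU$. By hypothesis, the $3r$ rows of $B_0,B_1,B_2$ are independent near $0$. Since
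\[
G=(DX)^\top D(SX)+B_0^\top B_1
\]
is symmetric, the matrix $\Omega=B_0^\top B_1-B_1^\top B_0$ is determined by $X$. So $\tilde\Omega=\Omega$.

The row space of $\Omega$ is the $2r$-dimensional span of the rows of $B_0,B_1$. It is contained in the span of the $2r$ rows of $\tilde B_0,\tilde B_1$, so these two spans agree. Applying $S$ and multiplying by $\Lambda$ gives the same conclusion for the indices $1,2$. The rows of $\tilde B_1$ thus lie in the intersection of the spans for $B_0,B_1$ and for $B_1,B_2$, which is the row space of $B_1$.

It follows that $\tilde B_0=CB_0$ and $\tilde B_1=(SC)B_1$ near $0$, for an $r\times r$ matrix function $C$. Substituting into $\tilde\Omega=\Omega$ and using the independence of the rows gives $C^\top(SC)=I$. Hence $\tilde G=G$, and Lemma~\ref{rigid} applies.
\end{proof}

For $H=\R u$ with $\|u\|=1$, the hypothesis says that $u$ has nonzero components along at least three eigenvectors of $M$. The only choices of $W$ are $I$ and $I-2uu^\top$. By (\ref{model}), a global run leaves Eve with at most two candidates,
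\begin{equation}\label{two}
w^*\qquad\text{and}\qquad w^*-2uu^\top\big(w^*-w(0)\big).
\end{equation}
The Mean and Comp schemes of \cite{modshift} transmit $(I+\one\gamma^\top)\delta_k(n)$ for a fixed $\gamma$ with $\gamma^\top\one=-1$. This signal depends only on $P\delta_k(n)$, so both candidates remain possible.

The Max scheme instead subtracts the entry of largest magnitude from every entry. Let $\bar\delta_k$ be the mean of the entries of $\delta_k$, and let $\rho_k=\frac12(\max_i\delta_{k,i}+\min_i\delta_{k,i})-\bar\delta_k$.

\begin{prop}\label{max}
Suppose a global exposed run uses the Max scheme, and in some round $P\delta_k\ne0$ and $\bar\delta_k>|\rho_k|$ for all $k$. Then every global regular run with the same $w(0)$ and the same transmitted signals has the same model.
\end{prop}
\begin{proof}
Since $\bar\delta_k+\rho_k>0$, each agent subtracts its largest entry and sends a nonzero vector with nonpositive entries. Any update $\delta_k'$ that produces this signal has the same $\rho_k$ and satisfies $\bar\delta_k'+\rho_k\ge0$. Therefore $\sum_k m_k\bar\delta'_k>-\sum_k m_k\bar\delta_k$. The reflection would give equality, so $W=I$.
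\end{proof}

For an update that is a positive multiple of $[1,2,\dots,d]^\top$, the weight vector used in \cite{modshift}, we have $\rho_k=0<\bar\delta_k$. Thus the scheme that performs best there against an Eve who sums her signals is the only one of the three that can reveal the last bit.

\section{Shifts in All but Two Directions}
A natural defense is to enlarge $H$. Against an Eve who uses only $y(n)$, this succeeds for quadratic losses once $q(q+1)/2<d$. Indeed, the linear system $V\diag(s)V^\top=I_q$ has the positive solution $s_i=\|Ue_i\|^{-2}$, and hence a continuum of positive solutions. For each one, choose an orthogonal $O$ with $PO=V\diag(s)^{1/2}$. The maps $\tilde\Phi(z)=O\diag(s)^{-1/2}z$ define pairwise inequivalent runs with the same visible updates. The next theorem shows that quadratic losses are exceptional.

\begin{theorem}\label{main}
Let $q\ge2$, and let $M$ be any symmetric matrix with eigenvalues in $(0,1)$ that satisfies Assumption 2. There are countably many nonzero polynomials, each in finitely many Taylor coefficients of $\psi$ at $w^*$ of order at least three, with the following property. Every regular run with $\nabla^2\psi(w^*)=M$ for which none of them vanishes is exposed.
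\end{theorem}

The condition holds almost surely if every finite set of these coefficients has a joint density. It is imposed only on the true run, and the competing run may be any regular run. The proof uses three lemmas. Note that $d\geq3$, and translate each run so that its limit is $0$.

\subsection{Tangent Spaces}
Let $\cP_l$ be the space of homogeneous polynomials of degree $l$ in $d$ variables, and let $\cE_N=\cP_3\oplus\dots\oplus\cP_{N+1}$. Let $\mathcal U$ be the manifold of $d\times d$ matrices with nonzero, mutually orthogonal columns. For $(U',p)\in\mathcal U\times\cE_N$, solve (\ref{conj}) with $D\Phi(0)=U'$ and
\[
\psi(w)=\tfrac12w^\top U'\Lambda U'^{-1}w+p(w).
\]
Let $f_N(U',p)$ be the Taylor polynomial of $P\Phi$ of degree $N$. Solving degree by degree shows that $f_N$ is polynomial in $U'$, $U'^{-1}$ and $p$, and that terms of $\psi$ of degree above $N+1$ do not affect it. Fix an orthogonal matrix $U_0$ with $MU_0=U_0\Lambda$.

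\begin{lemma}\label{sard}
For each $N\geq2$ there is a nonzero polynomial $\kappa_N$ on $\cE_N$ such that, if $\kappa_N(p)\ne0$ and $f_N(U_0,p)=f_N(\tilde U,\tilde p)$, then
\[
\im D_pf_N(U_0,p)\subseteq\im Df_N(\tilde U,\tilde p).
\]
\end{lemma}
\begin{proof}
The set of triples $(p,\tilde U,\tilde p)$ with $f_N(U_0,p)=f_N(\tilde U,\tilde p)$ is semialgebraic, so it is a finite union of smooth semialgebraic manifolds. On each one, the critical values of the projection to $p$ form a semialgebraic set of dimension less than $\dim\cE_N$, by the semialgebraic Sard theorem \cite{bcr}. Choose $\kappa_N\neq0$ vanishing on all these sets. If $\kappa_N(p)\neq0$, every direction $\dot p$ lifts to a tangent vector of the manifold through the given triple. Differentiating the defining equation along this vector proves the inclusion.
\end{proof}

The $\kappa_N$ are the polynomials in Theorem~\ref{main}. We next compute the derivative of the observations. The operator $I-\Lambda^{-1}S$ multiplies the coefficient of $z^\alpha$ in the $i$th component by $1-\lambda^\alpha/\lambda_i$. It is therefore invertible on vector power series of order at least two.

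\begin{lemma}\label{linear}
Let $\Gamma=G^{-1}$. Perturb $\psi$ in a direction $\dot\psi$ of order at least three, keeping $D\Phi(0)$ fixed, and put $a=\dot\psi\circ\Phi$. Then $\dot X=-\cD_\Gamma a$, where
\begin{equation}\label{D}
\cD_\Gamma a=DX\cdot(I-\Lambda^{-1}S)^{-1}(\Gamma\nabla a).
\end{equation}
Moreover,
\begin{equation}\label{unit}
DX\cdot\Gamma\cdot D(SX)^\top=I_q .
\end{equation}
\end{lemma}
\begin{proof}
Differentiating (\ref{conj}) gives $(\nabla\dot\psi)\circ\Phi+A\dot\Phi=S\dot\Phi$. Write $\dot\Phi=Jg$. Since $SJ=AJ\Lambda^{-1}$, this becomes $AJ(I-\Lambda^{-1}S)g=-(\nabla\dot\psi)\circ\Phi$. Multiplying by $J^\top$ gives $G(I-\Lambda^{-1}S)g=-\nabla a$, and $\dot X=DX\cdot g$. Equation (\ref{unit}) follows from $DX=PJ$, $D(SX)=PAJ$ and $\Gamma=J^{-1}A^{-1}J^{-\top}$.
\end{proof}

As $\Phi$ is invertible, $a$ ranges over all series of order at least three.

\subsection{A Ring of Operators}
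Let $\mathcal W$ be the Weyl algebra of differential operators with polynomial coefficients in $z$. Let $\cA=\bigoplus_{t\ge0}S^t\mathcal W$ be the skew polynomial ring with relations
\[
Sz_i=\lambda_iz_iS,\qquad \partial_iS=\lambda_iS\partial_i .
\]
It acts on polynomials. We use three standard facts \cite{goodearl}. The ring $\mathcal W$ is a Noetherian domain. A skew polynomial ring over a Noetherian domain, twisted by an automorphism, is again one. Any two nonzero elements of a Noetherian domain have a nonzero common left multiple (the Ore condition).

\begin{lemma}\label{rank}
If $B\in\cA$ is nonzero, there is $c>0$ such that $\dim B\cP_l\ge c\,l^{d-1}$ for all large $l$.
\end{lemma}
\begin{proof}
Write $B=\sum b_{t\beta\gamma}S^tz^\beta\partial^\gamma$, and let $(\alpha)_\gamma$ denote the multi-index falling factorial. Then
\[
Bz^\alpha=\sum_{\nu\in\mathbb Z^d}g_\nu(\alpha,\lambda^\alpha)z^{\alpha+\nu},\qquad
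g_\nu(\alpha,\mu)=\sum_{t,\ \beta-\gamma=\nu}b_{t\beta\gamma}(\lambda^\nu\mu)^t(\alpha)_\gamma .
\]
The polynomials $\mu^t(\alpha)_\gamma$ are independent, so some $g_\nu$ is nonzero. Take the lexicographically largest such $\nu$, and write $g_\nu=\mu^t\big(h_0(\alpha)+\mu h_1(\alpha,\mu)\big)$ with polynomials $h_0\ne0$ and $h_1$.

The top homogeneous part of $h_0$ is bounded away from zero on some relatively open subset of the unit simplex. For large $l$, at least $c\,l^{d-1}$ indices $\alpha$ with $|\alpha|=l$ have $\alpha/l$ in this subset. For these indices $|h_0(\alpha)|$ is bounded below, while $\lambda^\alpha h_1(\alpha,\lambda^\alpha)\to0$ uniformly because $\lambda^\alpha\le\lambda_1^l$. The corresponding polynomials $Bz^\alpha$ therefore have the distinct leading monomials $z^{\alpha+\nu}$, and are independent.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
By Lemma~\ref{series}, consider a second regular run with the same $\Lambda$ and $X$. By Lemma~\ref{rigid}, it suffices to show $\tilde\Gamma=\Gamma$. A common diagonal rescaling of $z$ does not affect this statement, so we may assume $D\Phi(0)=U_0$.

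Suppose $\tilde\Gamma\ne\Gamma$. Let $\Theta(z)$ be the lowest nonzero homogeneous part of $\tilde\Gamma-\Gamma$. It is a symmetric matrix of forms of some degree $j\ge0$. The matrix $\Delta=\tilde\Gamma(0)=(\tilde U^\top\tilde U\Lambda)^{-1}$ is diagonal and positive definite. By (\ref{D}), the parts of lowest degree of $\cD_{\tilde\Gamma}$ and of $\cD_{\tilde\Gamma}-\cD_\Gamma$ are
\begin{equation}
L=V(I-\Lambda^{-1}S)^{-1}\Delta\nabla,\qquad
E=V(I-\Lambda^{-1}S)^{-1}\Theta\nabla .
\end{equation}
For $l\geq3$ they map $\cP_l$ into $\cP_{l-1}^q$ and $\cP_{l+j-1}^q$, respectively.

\emph{Step 1: the kernel of $L$ on $\cP_l$ has dimension $O(l^{d-3})$.}
The equation $La=0$ says that for each $\alpha$ with $|\alpha|=l-1$, the vector with entries
\[
\frac{\Delta_{ii}(\alpha_i+1)}{1-\lambda^\alpha/\lambda_i}\;a_{\alpha+e_i},\qquad i=1,\dots,d,
\]
lies in $\ker V$. Choose independent columns $i_1,i_2$ of $V$. Then $a_{\alpha+e_{i_1}}$ and $a_{\alpha+e_{i_2}}$ are determined by the $a_{\alpha+e_i}$ with $i\ne i_1,i_2$. By induction on the degree in $(z_{i_1},z_{i_2})$, the polynomial $a$ is determined by its restriction to $z_{i_1}=z_{i_2}=0$. This restriction is a form in $d-2$ variables.

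\emph{Step 2: there are subspaces $\mathcal K_l$ of dimension $O(l^{d-2})$ such that}
\begin{equation}\label{incl}
E\cP_l\subseteq L\cP_{l+j}+\mathcal K_l .
\end{equation}
Let $l\geq4$ and $N=l+j-1$. Let $\mathcal T_N(\dot U,\tilde a)$ be the derivative of $f_N$ at the second run, where the perturbation of $\tilde\psi$ is described by $\tilde a\in\cE_N$ as in Lemma~\ref{linear}. For $a\in\cP_l$, the polynomial $Ea$ is the truncation of $\cD_{\tilde\Gamma}a-\cD_\Gamma a$ at degree $N$. By Lemmas~\ref{sard} and~\ref{linear}, both truncated terms lie in $\im\mathcal T_N$. Hence
\[
Ea=\mathcal T_N(\dot U,b)-Lb'
\]
for some $\dot U$, $b\in\cE_{N-1}$ and $b'\in\cP_{N+1}$. Both $Ea$ and $Lb'$ are homogeneous of degree $N$, so $(\dot U,b)\in\ker\mathcal T_{N-1}$. Thus (\ref{incl}) holds with $\mathcal K_l=\mathcal T_N(\ker\mathcal T_{N-1})$. On the subspace $\dot U=0$, the map $\mathcal T_{N-1}$ is block triangular with respect to degree, with diagonal blocks $-L$. Step 1 then gives
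\[
\dim\mathcal K_l\le d^2+\sum_{i=3}^{N}\dim\ker L|_{\cP_i}=O(l^{d-2}).
\]

\emph{Step 3: an operator identity.}
The rows of $V,V\Lambda^{-1},\dots,V\Lambda^{-(d-1)}$ span $\R^d$, because the $\lambda_i$ are distinct and $V$ has no zero column. There is therefore a least $t\ge0$ with $V\Lambda^{-t}\Theta\ne0$. Number the rows $V_s$ of $V$ so that $V_1\Lambda^{-t}\Theta\ne0$. Since $q\geq2$, there is a second row $V_2$, independent of $V_1$.

Let $\pi(S)=\prod_i(1-S/\lambda_i)$. For $s=1,2$, the operators $\hat L_s=\pi(S)L_s$ and $\hat E_s=\pi(S)E_s$ belong to $\cA$. Expanding $\pi(S)/(1-S/\lambda_i)$ in powers of $S$ gives
\[
\hat L_s=\xi_s+\cdots,\qquad \hat E_s=S^t\theta_s+\cdots,\qquad
\xi_s=V_s\Delta\nabla,\quad\theta_s=V_s\Lambda^{-t}\Theta\nabla,
\]
where the dots denote higher powers of $S$. By the Ore condition, there are nonzero $Y_1,Y_2\in\cA$ with
\begin{equation}\label{ore}
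Y_1\hat L_1+Y_2\hat L_2=0 .
\end{equation}
By (\ref{incl}), the rank of $Y_1\hat E_1+Y_2\hat E_2$ on $\cP_l$ is at most $\dim\mathcal K_l=O(l^{d-2})$. Lemma~\ref{rank} forces
\begin{equation}\label{oreE}
Y_1\hat E_1+Y_2\hat E_2=0 .
\end{equation}

\emph{Step 4: the lowest powers of $S$.}
Write $Y_s=S^{t_0}C_s+\cdots$ with $C_1,C_2\in\mathcal W$ not both zero. Equations (\ref{ore}) and (\ref{oreE}) give
\[
C_1\xi_1+C_2\xi_2=0,\qquad C_1S^t\theta_1+C_2S^t\theta_2=0 .
\]
The ring $\mathcal W$ is a free right module over $\R[\partial_1,\dots,\partial_d]$, in which $\xi_1,\xi_2$ are coprime linear forms. The first equation therefore yields $C_1=C\xi_2$ and $C_2=-C\xi_1$ with $C\neq0$. Cancelling $C$ in the second gives $\xi_2S^t\theta_1=\xi_1S^t\theta_2$. Move $S^t$ to the left, cancel it, and compare second-order symbols. With $\tau$ in place of $\nabla$, we obtain the polynomial identity
\[
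(V_2\Delta\Lambda^t\tau)\,(V_1\Lambda^{-t}\Theta(z)\tau)
=(V_1\Delta\Lambda^t\tau)\,(V_2\Lambda^{-t}\Theta(z)\tau).
\]
The two linear forms $V_s\Delta\Lambda^t\tau$ are coprime, so for some polynomial $c(z)\ne0$,
\begin{equation}\label{parallel}
V_1\Lambda^{-t}\Theta(z)=c(z)\,V_1\Delta\Lambda^t .
\end{equation}

\emph{Step 5: contradiction.}
If $t\ge1$, then $V\Theta=0$, and so $\Theta V_1^\top=0$ by symmetry. Multiplying (\ref{parallel}) by $V_1^\top$ gives $c(z)V_1\Delta\Lambda^tV_1^\top=0$. If $t=0$, subtract the identities (\ref{unit}) of the two runs and take the part of degree $j$ to get $V\Theta\Lambda V^\top=0$. Multiplying (\ref{parallel}) by $\Lambda V_1^\top$ gives $c(z)V_1\Delta\Lambda V_1^\top=0$. Both conclusions are impossible, since $\Delta$ and $\Lambda$ are positive diagonal matrices and $V_1\ne0$. Hence $\tilde\Gamma=\Gamma$. \hfill$\square$

\section{Shifts in All but One Direction}
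With one visible coordinate, the late updates place no constraint on the eigenvectors of $M$ beyond Assumption 2.

\begin{theorem}\label{one}
Let $q=1$ and consider any regular run. Let $\tilde M$ be any symmetric matrix with the same eigenvalues as $M$ and no eigenvector in $H$. Then there is a regular run with $\nabla^2\tilde\psi(\tilde w^*)=\tilde M$ that has the same visible updates in all sufficiently late rounds. In particular, no regular run is exposed.
\end{theorem}
\begin{proof}
Use orthonormal coordinates $w=(x,h)$ with $Pw=x$. Scale the eigenvectors of $\tilde M$ to form $\tilde U$ with $\tilde M\tilde U=\tilde U\Lambda$ and $P\tilde U=V$. Put $Z=X\circ\tilde U^{-1}$, so that $Z(w)=x+O(\|w\|^2)$. It suffices to find analytic germs $\Psi(w)=w+O(\|w\|^2)$ and $\chi$ such that
\begin{equation}\label{dual}
P\Psi=Z,\qquad \Psi(w)-\nabla\chi(\Psi(\tilde Mw))=0 .
\end{equation}
Indeed, $\tilde T=(\nabla\chi)^{-1}$ then has a symmetric Jacobian, so it is a gradient. It satisfies (\ref{conj}) with $\tilde w^*=0$ and $\tilde\Phi=\Psi\circ\tilde U$, and $P\tilde\Phi=X$. By dilation, we may replace $Z$ by $Z_\epsilon(w)=Z(\epsilon w)/\epsilon$ for any $\epsilon\ne0$. Set $Z_0(w)=x$.

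Let $\mathcal B$ be the real Banach space, under the supremum norm, of continuous maps $\phi$ from the closed Euclidean unit ball of $\mathbb C^d$ to $\mathbb C^{d-1}$ that are holomorphic inside, have real Taylor coefficients and have order at least two at $0$. Polynomials are dense in $\mathcal B$. For $\phi\in\mathcal B$ and a polynomial $b(h)$ of order at least three, put $\Psi=(Z_\epsilon,h+\phi)$ and
\[
\chi(x,h)=\tfrac12(0,h)^\top\tilde M^{-1}(0,h)+b(h)
+\int_0^xZ_\epsilon\big(\tilde M^{-1}\Psi^{-1}(x',h)\big)\,dx' .
\]
Fix $\varrho\in(\lambda_1,1)$. For small $(\phi,\epsilon)$, the maps $\Psi^{-1}$ and $\chi$ are defined on the ball of radius $\varrho$, and $\Psi\circ\tilde M$ sends the closed unit ball into a strictly smaller ball than that. The quadratic part of $\chi$ is $\frac12w^\top\tilde M^{-1}w$. By construction, the left side of the second equation in (\ref{dual}) has the form $(0,\mathcal F(\phi,b,\epsilon))$, with $\mathcal F\in\mathcal B$ and $\mathcal F(0,0,0)=0$.

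The difference $\mathcal F-\phi$ uses $\phi$ only on a fixed ball of radius less than one. By Cauchy's estimates, $\mathcal F$ is continuously differentiable when $b$ ranges over a finite-dimensional space. By Montel's theorem, $D_\phi\mathcal F(0,0,0)$ is the identity plus a compact operator. It thus has finite-dimensional kernel and closed range of finite codimension.

We claim that the range of $D_{(\phi,b)}\mathcal F(0,0,0)$ contains every $e\in\cP_l^{d-1}$, $l\ge2$. It suffices to find $g\in\cP_l^d$ and $c\in\cP_{l+1}$ with
\begin{equation}\label{lin1}
g-\tilde M^{-1}(g\circ\tilde M)-(\nabla c)\circ\tilde M=(0,e),\qquad Pg=0 .
\end{equation}
Indeed, the first component then says $\partial_xc=-P\tilde M^{-1}g$, so $c$ is the variation of $\chi$ produced by $(0,\dot\phi)=g$ and $\dot b=c(0,\cdot)$. In orthonormal eigencoordinates of $\tilde M$, the first equation of (\ref{lin1}) determines $g$ from $c$ and $e$. The condition $Pg=0$ then prescribes the values of
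\[
\sum_{i=1}^d\omega_i\frac{(\alpha_i+1)\lambda^\alpha}{1-\lambda^\alpha/\lambda_i}\,c_{\alpha+e_i},\qquad|\alpha|=l,
\]
where $\omega_i\ne0$ is the visible coordinate of the $i$th unit eigenvector. Set $c_\beta=0$ when $\beta_1=0$, and solve for $c_{\alpha+e_1}$ in order of increasing $\alpha_1$. This proves the claim.

The range is dense and contains a closed subspace of finite codimension. It is therefore all of $\mathcal B$, already for $b$ in some finite-dimensional space. The implicit function theorem now solves $\mathcal F=0$ for all small $\epsilon$. Finally, equivalent runs have the same $PMP^\top$, and $\tilde M$ can be chosen to change this number.
\end{proof}

Theorem~\ref{one} is local: the second loss is constructed only near its minimizer.

\section{Finitely Many Rounds and Channel Noise}\label{noise}
Now let Bob's and Eve's channels add Gaussian noise of levels $\sigma_B$ and $\sigma_E$, with fixed gains. We continue to write $w^*$ for the limit of the noiseless run. For least squares, Eve can combine the matrix pencil method \cite{hua} with the classical formula for the loadings of a one-factor model \cite{anderson}.

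\begin{prop}\label{ls}
Let $d\ge3$ and $H=\R u$ with $\|u\|=1$. Let $T$ be affine, with $M$ symmetric and with distinct eigenvalues in $(0,1)$. Write $w^*-w(0)=\sum_ib_i$ with $Mb_i=\lambda_ib_i$, and suppose every $c_i=u^\top b_i$ is nonzero. Then the two candidates (\ref{two}) are explicit functions of $w(0)$ and $y(0),\dots,y(d+1)$. With noise, their error is $O(\sigma_B+\sigma_E)$ in probability.
\end{prop}
\begin{proof}
With $v_i=Pb_i$, we have $y(n)=\sum_i(1-\lambda_i)\lambda_i^nv_i$. For $s=0,1$, let $Z_s$ have the columns $[y(n+s)^\top,y(n+s+1)^\top]^\top$, $0\le n<d$. Then
\[
Z_s=\begin{bmatrix}P\\PM\end{bmatrix}[b_1,\dots,b_d]\,(I-\Lambda)\Lambda^s\mathcal V,\qquad \mathcal V_{in}=\lambda_i^n .
\]
Since $u$ is not an eigenvector, $Z_0$ has full column rank, and its pseudoinverse satisfies $Z_0^{+}Z_1=\mathcal V^{-1}\Lambda\mathcal V$. This gives the $\lambda_i$, and a Vandermonde system then gives the $v_i$. The $b_i$ are orthogonal, so $v_i^\top v_j=-c_ic_j$ for $i\ne j$. Hence
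\begin{equation}\label{triad}
c_1^2=-\frac{(v_1^\top v_2)(v_1^\top v_3)}{v_2^\top v_3},\qquad
c_i=-\frac{v_1^\top v_i}{c_1}\ \ (i\ge2),\qquad
w^*=w(0)+\sum_i\big(P^\top v_i+c_iu\big).
\end{equation}
The two signs of $c_1$ give the two candidates. Each step is smooth near the noiseless data, and the noise perturbs the $d+2$ inputs by $O(\sigma_B+\sigma_E)$ in probability.
\end{proof}

For example, take one agent, $u=\one/\sqrt3$, $w(0)=0$, $w^*=[1,2,3]^\top$ and $M=\diag(\frac12,\frac13,\frac15)$. Under the Mean scheme, summing the signals gives $[-1,0,1]^\top$. The attack instead finds $v_1^\top v_2=-\frac23$, $v_1^\top v_3=-1$ and $v_2^\top v_3=-2$ from five rounds, and (\ref{triad}) returns $[1,2,3]^\top$ and $[-3,-2,-1]^\top$. Under the Max scheme, these candidates produce the first signals $[-\frac{19}{10},-\frac{16}{15},0]^\top$ and $[0,\frac56,\frac{19}{10}]^\top$, so Eve can tell them apart.

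For other losses we have a statement without a rate. Let $\Xi=\big(P(w^*-w(0)),\|w^*-w(0)\|\big)$, which specifies $w^*-w(0)$ up to the matrix $W$ in (\ref{model}).

\begin{prop}
Let the run be drawn from a prior on a standard Borel space, and suppose it is almost surely global and exposed. For every $\epsilon>0$ there is an estimator using finitely many rounds that, for all small enough $\sigma_B$ and $\sigma_E$, is within $\epsilon$ of $\Xi$ with probability at least $1-\epsilon$.
\end{prop}
\begin{proof}
On a Borel set of full probability, (\ref{model}) shows that $\Xi$ is constant on the fibers of the noiseless sequence $(y(n))_{n\geq0}$. Disjoint analytic sets are separated by a Borel set \cite{kechris}, so $\Xi$ is a measurable function of this sequence. It is therefore a limit in probability of continuous functions of finitely many $y(n)$. Since $T$ is continuous, any fixed number of noisy visible updates converge in probability to the noiseless ones as $\sigma_B,\sigma_E\to0$. Apply a sufficiently accurate one of these functions to the noisy updates.
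\end{proof}

\section{Conclusions}
A singular FIM in every round does not make a training run unidentifiable. For a generic analytic loss, shifts in a fixed public subspace hide a single isometry of that subspace, as long as two coordinates remain visible. For ModShift with a public initial point, this is at most one bit.

These results concern identifiability and vanishing noise. Separating nearby exponentials is ill-conditioned, and we do not claim that the attacks succeed at the noise level simulated in \cite{modshift}. Unlike Theorem~\ref{few}, Theorem~\ref{main} does not settle any particular finite-dimensional family of losses. Our analysis also leaves open time-varying shift directions, and FedAvg with several local steps on non-quadratic losses, where $T$ need not be a gradient.

\end{document}
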